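# Exaggeration Pays: When Is an Adjusted Loss Still Proper?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can be adjusted to the class distribution of a test set with a guarantee that a given proper loss does not increase. That distribution is computed from the test labels, so the loss after adjustment is a new scoring rule. We ask whether the true class probabilities still minimise it, and answer this for smooth proper losses with any number of classes. For unbounded general adjustment (UGA) they do exactly for the losses generated by sums of $t^2$ and $t\log t$ in affine coordinates. Brier score is the only one of these that treats the classes symmetrically. For bounded general adjustment (BGA) properness fails for every loss. On $n$ instances, the best report exaggerates small differences between instances by a worst-case factor of at least $n/(n-1)$. Log-loss attains this bound and is the only loss whose factor is constant. Finally, no adjustment procedure of any kind can output probabilities, never increase the loss, and keep the loss proper.

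## 1 Introduction

Probabilistic classifiers are trained and compared with proper losses because no report has a lower expected loss than the true class probabilities. In deployment, however, predictions are often corrected before they are scored. A hospital may know how many patients had each diagnosis, or an analyst how many votes each party received in a precinct, without knowing the individual labels. The predictions are then made to agree with these totals.

Kull and Flach [7] introduced additive adjustment for Brier score and multiplicative adjustment for log-loss. Heiser, Allikivi and Kull [4] extended these to two families of Bregman projections: UGA, whose outputs may leave the probability simplex, and BGA, whose outputs may not. They proved that neither increases the loss and that BGA does at least as well as UGA, and they recommend BGA on this ground.

Their guarantee uses the class distribution of the test labels themselves, and it compares a classifier only with its own unadjusted version. It does not say which of two classifiers is ahead after both have been adjusted. This matters whenever models are selected, trained or paid according to their loss after adjustment. Three questions arise: (1) for which losses is the Bayes-optimal classifier still optimal after adjustment; (2) when it is not, how should it distort its predictions; (3) can a better procedure remove the problem?

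We make the following contributions: (1) we classify the losses that UGA keeps proper, which yields a characterisation of Brier score; (2) we show that, if labels may be dependent, other loss-reducing procedures that treat instances alike cannot enlarge this class; (3) we show that BGA keeps no loss proper and give a sharp lower bound on the exaggeration it rewards, which yields a characterisation of log-loss; (4) we prove that boundedness, guaranteed loss reduction and properness are incompatible for arbitrary procedures.

Section 2 gives definitions and related work. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. All proofs are in the Supplemental Material.

## 2 Background and Related Work

### 2.1 Proper Losses and Their Generators

There are $k\ge2$ classes and $n\ge2$ instances. Let $\Delta\subset\mathbb R^k$ be the probability simplex, with vertices $e_1,\dots,e_k$ and relative interior $\Delta^\circ$. Let $T=\{v:\sum_jv_j=0\}$. Gradients are taken in $T$. The possible class distributions form the grid $\Delta_n=\{z\in\Delta:nz\in\mathbb Z^k\}$. A matrix $a$ has rows $a_i$ and average row $\bar a$. A *label matrix* $y$ has one-hot rows, so its class distribution is $\bar y$.

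**Definition 1 (Generator).** Let $\Omega$ be a closed convex polyhedron with $\Delta\subseteq\Omega\subseteq\{x:\sum_jx_j=1\}$. A continuous convex $\phi:\Omega\to\mathbb R$ has divergence
$$d(a,w)=\phi(w)-\phi(a)-\phi'(a;w-a),$$
where $\phi'$ is the one-sided directional derivative. We call $\phi$ a *generator* if:

1. on the relative interior of each face of $\Omega$, including $\Omega$ itself, $\phi$ is $C^2$ with positive definite Hessian along that face;
2. the functions $\ell(\cdot,j)=d(\cdot,e_j):\Omega\to[0,\infty]$ are continuous and form a strictly proper loss on $\Delta$.

By a *loss* we mean the restriction of such an $\ell$ to $\Delta$. Brier score, log-loss and the spherical loss are examples. A loss determines its generator on $\Delta$ up to an affine function. We write $\Phi(a)=\sum_i\phi(a_i)$ and $L(a,w)=\sum_id(a_i,w_i)$.

For $z\in\Delta$, let $F(z)$ be the face of $\Omega$ that has $z$ in its relative interior, and let $T_z\subseteq T$ be the direction space of that face. The *inverse Hessian* $H(z)$ is the symmetric matrix that inverts the Hessian of $\phi$ on $T_z$ and vanishes on $T_z^\perp$. On $\Delta^\circ$ it depends only on the loss. For log-loss, $H(z)=\operatorname{diag}(z)-zz^\top$. Matrix inverses are taken on $T$.

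We call a generator *unclipped* if $H$ is continuous on $\Delta$. This holds whenever $\Delta$ lies in the relative interior of $\Omega$, and it also holds for log-loss.

### 2.2 Adjustment Procedures

A *report* is a matrix $p\in(\Delta^\circ)^n$ of predictions.

**Definition 2 (Adjustment Procedure).** An *adjustment procedure* maps a report $p$ and a class distribution $\pi\in\Delta_n$ to a matrix $\alpha(p,\pi)\in\Omega^n$ with average row $\pi$. Its *adjusted loss* is
$$S(p,y)=L(\alpha(p,\bar y),y).$$
The procedure is *bounded* if its outputs lie in $\Delta^n$. It is *safe* if $S(p,y)\le L(p,y)$ for all $p$ and $y$. It is *anonymous* if equal rows of $p$ always receive equal adjusted rows.

**Definition 3 (General Adjusters [4]).** The *general adjuster* of a generator is
$$\alpha(p,\pi)=\arg\min\{L(p,a):a\in\Omega^n,\ \bar a=\pi\}.$$
It is the *BGA* of the loss if $\Omega=\Delta$, and a *UGA* of the loss if the generator is unclipped.

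General adjusters are safe [4]. For Brier score on the whole hyperplane, UGA is additive adjustment. For log-loss, UGA and BGA both equal multiplicative adjustment.

### 2.3 Incidental Parameters and Misreporting

UGA fits one intercept vector per test set, so our question is related to the incidental parameter problem of Neyman and Scott [10]. Least squares and Poisson pseudo-likelihood are known to escape that problem [8, 15]. The sufficiency part of Theorem 1 is a coordinatewise use of these facts.

The closest converse we know is due to Weidner and Zylkin [14]. They fix an exponential mean function for scalar outcomes and show that, within a class of pseudo-likelihood estimators, only the Poisson one is generally consistent at fixed panel length. Our converse allows vector outcomes and any generator, hence any canonical link. For UGA it uses only independent categorical labels, whose variance cannot be varied separately from their mean.

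For binary log-loss, inflation by a factor of two at $n=2$ is classical [1]. The factor $(n-1)/n$ is used as an approximate correction in the Rasch model [16]; see [5] for a critique. To our knowledge, the extremality of $n/(n-1)$ among all losses and the resulting characterisation of log-loss are new.

Proper losses are also known to reward misreporting under class weighting [3] and when predictions influence outcomes [11]. Neither mechanism is present here.

Our proofs borrow three ideas: the triangular structure of the Bernstein operator [6], the affine structure of scoring rules for a mean [2, 13], and Letac's theorem that exponential families with affine variance function are products of Gaussian and Poisson families [9]. We prove the versions we need. In particular, our generators need not come from exponential families.

## 3 Truthful Adjustment

**Definition 4 (Truthfulness).** A procedure is *truthful* if
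$$\mathbb E\,S(q,Y)\le\mathbb E\,S(p,Y)$$
for all reports $p,q$ whenever the labels $Y_i$ are independent with distributions $q_i$. It is *strongly truthful* if this holds for every joint law of the labels with $\mathbb EY=q$.

Thus a procedure is truthful when its adjusted loss is proper. We do not ask for strictness, because adjustment is meant to ignore a common shift of all predictions.

### 3.1 Unbounded Adjustment

**Definition 5 (Gaussian–Poisson Loss).** A loss is *Gaussian–Poisson* if it is generated by
$$\phi(x)=\sum_{r=1}^{k-1}c_rf_r(t_r(x)),$$
where $t_1,\dots,t_{k-1}$ are affine coordinates on the hyperplane $\sum_jx_j=1$, each $c_r>0$, and each $f_r(t)$ is $t^2$ or $t\log t$. In the second case $t_r$ is called a *Poisson coordinate* and must be non-negative on $\Delta$. The domain $\Omega$ is the set where all Poisson coordinates are non-negative.

**Theorem 1.** *For any loss the following are equivalent.*

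- *(a) For some $n\ge2$, the loss has a truthful UGA.*
- *(b) For infinitely many $n$, some generator of the loss has an anonymous, safe and strongly truthful adjustment procedure.*
- *(c) $H$ is affine on $\Delta^\circ$.*
- *(d) The loss is Gaussian–Poisson.*

*In that case, for every $n$, the generator of Definition 5 has the strongly truthful UGA*
$$\alpha(p,\pi)_i=p_i+H(p_i)H(\bar p)^{-1}(\pi-\bar p).\tag{1}$$

So truthfulness of UGA at a single test set size already determines the form of the loss. The reason is that it forces $H$ to be a fixed point of the *Bernstein operator*
$$B_nH(x)=\mathbb E\,H(N/n),\qquad N\sim\text{Multinomial}(n,x).$$

**Corollary 2.** *A loss that is invariant under permutations of the classes satisfies the conditions of Theorem 1 if and only if it is a positive multiple of Brier score.*

### 3.2 Bounded General Adjustment

A general adjuster depends on a report only through its *contrasts*
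$$u_i(p)=\nabla\phi(p_i)-\frac1n\sum_{i'}\nabla\phi(p_{i'}).$$
For log-loss these are the centred logits. For $x\in\Delta^\circ$, define the *exaggeration matrix*
$$K_n(x)=\big(B_nH(x)\big)^{-1}H(x).$$
Its eigenvalues on $T$ are positive, and we denote the largest by $\rho_n(x)$. Let $\mathbf x$ be the report with all rows equal to $x$.

**Theorem 3.** *Consider the BGA of any loss, with $n\ge2$ independent labels whose distributions are the rows of $q$.*

1. *Let $x\in\Delta^\circ$. For $q$ near $\mathbf x$, the expected adjusted loss attains its minimum over all reports. All minimisers have the same contrasts $u^*(q)$, and*
$$u_i^*(q)=K_n(x)\,u_i(q)+o(|u(q)|)\qquad\text{as }q\to\mathbf x.$$
2. *We have $\sup_{x\in\Delta^\circ}\rho_n(x)\ge n/(n-1)$. If the loss is bounded, the supremum is infinite. In particular, BGA is not truthful.*
3. *There is a constant $c$ with $K_n(x)=cI$ on $T$ for all $x\in\Delta^\circ$ if and only if the loss is a positive multiple of log-loss. In that case $c=n/(n-1)$.*

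Log-loss therefore has the least possible worst-case exaggeration. It is also the only loss for which a single temperature undoes the exaggeration to first order at every $x$.

### 3.3 Arbitrary Bounded Procedures

One might hope that a bounded procedure other than a projection behaves better. The next theorem excludes this. It assumes no continuity, symmetry or computability of the procedure.

**Theorem 4.** *For every loss, every $k\ge2$ and every $n\ge2$, no adjustment procedure is bounded, safe and truthful.*

None of the three conditions can be dropped. BGA is bounded and safe. Additive adjustment is safe and truthful for Brier score. Exact conditioning, studied for binary labels in [12], outputs $\mathbb E[Y\mid\bar Y=\pi]$ computed as if the labels were independent with distributions $p_i$. It is bounded, and it is truthful because reporting $p=q$ produces the true conditional class probabilities.

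## 4 Worked Examples

All examples are binary, and a prediction is written as the probability of the positive class.

**A reversed comparison.** Take two instances with $q=(0.6,0.4)$ and a report $(s,1-s)$. After BGA, the expected Brier score per instance is $0.72(1-s)^2+0.32s^2$. After additive adjustment it is larger by $0.96(s-\frac12)^2$.

| Report | Unadjusted | After UGA | After BGA |
|---|---|---|---|
| True, $s=0.6$ | **0.4800** | **0.2400** | 0.2304 |
| Overconfident, $s=0.7$ | 0.5000 | 0.2600 | **0.2216** |

BGA is best within each row, as proved in [4]. It is also the only column that ranks the two classifiers wrongly.

**Rare classes.** For the BGA of Brier score, $H$ is constant on $(0,1)$ and zero at the endpoints. Hence
$$K_n(x)=\frac1{1-x^n-(1-x)^n}.$$
This is very close to $1$ on a large balanced test set. With $n=1000$ and prevalence $x=10^{-4}$ it is about $10.5$.

**A truthful alternative.** The generator $x\log x$ gives loss $a$ on a negative instance and $a-1-\log a$ on a positive one. Like log-loss, it punishes a missed positive without bound. Its UGA is the proportional rule $a_i=p_i\pi/\bar p$, which is safe and strongly truthful. The values $a_i$ are never negative, but can exceed $1$.

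## 5 Conclusion

Adjusting to the realised class distribution changes which classifier is best. UGA keeps the loss proper exactly for Gaussian–Poisson losses, and no safe bounded procedure does so for any loss. BGA remains the better way to improve a fixed classifier. For comparing or training classifiers by their adjusted loss, especially with small groups or rare classes, UGA with a Gaussian–Poisson loss has a guarantee that BGA lacks.

We leave open whether a single $n$ suffices in Theorem 1(b), and which losses have a safe unbounded procedure, other than UGA, that is truthful only for independent labels.

---

# Supplemental Material: Lemmas and Proofs

## S1 Local Form of the Adjusted Loss

Let $U=\{u\in T^n:\sum_iu_i=0\}$, with the entrywise inner product. For $z\in\Delta_n$ and $u\in U$, put
$$\Psi_z(u)=\sup\{\langle u,a\rangle-\Phi(a):a\in\Omega^n,\ \bar a=z\}.$$
Write $a^z(u)$ for the maximiser when it exists. It is unique, because Definition 1 makes $\phi$ strictly convex.

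On the set $\bar a=z$, the function $L(p,a)$ equals $\Phi(a)-\langle u(p),a\rangle$ plus a constant. So the general adjuster is $\alpha(p,z)=a^z(u(p))$. Since $\nabla\phi$ is a local diffeomorphism on $\Delta^\circ$, every small $u\in U$ equals $u(p)$ for some report $p$.

**Lemma 5.** *For $u$ near $0$, the map $a^z$ is $C^1$ and*
$$a_i^z(u)=z+H(z)u_i+o(|u|),\qquad\nabla\Psi_z(u)=(a_i^z(u)-z)_i.$$
*Moreover, every label matrix with $\bar y=z$ satisfies*
$$L(a^z(u),y)=\Phi(y)-\langle u,y\rangle+\Psi_z(u).\tag{2}$$

*Proof.* If points of $\Omega$ average to $z$, they all lie in the face $F(z)$. So every feasible $a$ has $a_i=z+v_i$ with $v\in U\cap T_z^n$. When all rows lie in the relative interior of $F(z)$, optimality is equivalent to
$$\sum_i\phi'(a_i;w_i)=\langle u,w\rangle\qquad\text{for all }w\in U\cap T_z^n.\tag{3}$$
At $u=0$ this holds with $v=0$, and the Hessian along the face is positive definite. The implicit function theorem gives a $C^1$ solution near $0$. The linearisation of (3) is solved by $v_i=H(z)u_i$.

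The formula for $\nabla\Psi_z$ is the envelope theorem. Taking $w=y-a$ in (3) gives (2). ∎

The matrix $B_nH(x)$ is positive definite on $T$ for $x\in\Delta^\circ$. Indeed, it gives positive weight to $H(z)$ at each point $z=(e_j+(n-1)e_l)/n$ with $j\ne l$, and $e_j-e_l\in T_z$ there.

For independent labels with distributions $q_i$, let $R_q(u)=\mathbb E\,L(a^{\bar Y}(u),Y)$. The expected adjusted loss of a report $p$ is $R_q(u(p))$.

**Lemma 6.** *Let $x\in\Delta^\circ$. There is an open ball around $0$ in $U$ on which, for all $q$ near $\mathbf x$, the function $R_q$ has a unique minimiser $u^*(q)$. As $q\to\mathbf x$,*
$$u^*_i(q)=K_n(x)u_i(q)+o(|u(q)|).$$
*If the general adjuster is truthful, then $H=B_nH$ on $\Delta^\circ$.*

*Proof.* By (2), near $0$ we have $R_q(u)=\mathbb E\Phi(Y)-\langle u,q\rangle+\mathbb E\Psi_{\bar Y}(u)$. This function is convex, and its gradient in $U$ has rows
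$$\Gamma_i(u,q)=\sum_z\mathbb P_q(\bar Y=z)\,(a_i^z(u)-z)-(q_i-\bar q).$$
The map $\Gamma$ is $C^1$ and vanishes at $(0,\mathbf x)$. Its derivative in $u$ there multiplies each row by $B_nH(x)$, so it is invertible.

The implicit function theorem gives a unique nearby zero $u^*(q)$, which is the minimiser. It satisfies
$$q_i-\bar q=B_nH(x)u_i^*+o(|u^*|).$$
The local inverse of $\nabla\phi$ is $C^1$, with derivative $H(x)$ at $\nabla\phi(x)$. So we also have $q_i-\bar q=H(x)u_i(q)+o(|u(q)|)$, and the expansion follows.

Truthfulness forces $u^*(q)=u(q)$. Letting $u(q)$ tend to $0$ along an arbitrary ray in $U$ gives $K_n(x)=I$. ∎

## S2 Two Algebraic Facts

Put $\gamma_D=n(n-1)\cdots(n-D+1)/n^D$, so that $1=\gamma_0=\gamma_1>\gamma_2>\dots>\gamma_n$.

**Lemma 7.** *If $H=cB_nH$ on all of $\Delta$, then $H$ is a polynomial whose degree $D\le n$ satisfies $c\gamma_D=1$.*

*Proof.* By its definition, $B_nH$ is a polynomial of degree at most $n$ in $x_1,\dots,x_{k-1}$. Hence so is $H$, and $H\neq0$. The factorial moments of the multinomial distribution give $B_nx^\beta=\gamma_{|\beta|}x^\beta$ plus terms of lower degree. Compare the terms of top degree. ∎

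**Lemma 8.** *Suppose $H$ is a polynomial on $\Delta^\circ$, and let $\partial_w$ denote the derivative in direction $w$. Then $(\partial_{Hu}H)v=(\partial_{Hv}H)u$ for all $u,v$. The same holds for the inverse Hessian in any affine coordinates.*

*Proof.* The local inverse $g$ of $\nabla\phi$ is $C^1$ with derivative $H\circ g$. So $g$ is $C^2$, and the identity is the symmetry of its second derivative. ∎

## S3 Proof of Theorem 1 and Corollary 2

**(a) implies (c).** Lemma 6 gives $H=B_nH$ on $\Delta^\circ$. The generator is unclipped, so this extends to $\Delta$ by continuity. By Lemma 7, $H$ has degree at most one.

**(c) implies (d).** Choose affine coordinates $t$, centred at a point of $\Delta^\circ$, in which the Hessian at $t=0$ is the identity. The inverse Hessian is then $I+\sum_rt_rC_r$ with symmetric matrices $C_r$. Put $\tau_{abc}=(C_c)_{ab}$. Lemma 8 says that
$$\tau_{abc}+\sum_{r,s}\tau_{abr}\tau_{rcs}t_s$$
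is symmetric in $b$ and $c$.

The constant term shows that $\tau$ is symmetric in all three indices. The coefficient of $t_s$ is then $(C_bC_c)_{as}$, so the matrices $C_r$ commute. An orthogonal change of coordinates diagonalises all their linear combinations. In the new coordinates $\tau_{abc}=0$ for $a\neq b$, and by symmetry $\tau_{abc}=0$ unless $a=b=c$.

The Hessian of $\phi$ is therefore diagonal with entries $1/(1+\kappa_rt_r)$, where $1+\kappa_rt_r>0$ on $\Delta^\circ$. Up to an affine function, $\phi$ is the sum of the terms $t_r^2/2$ for $\kappa_r=0$ and $\kappa_r^{-2}(1+\kappa_rt_r)\log(1+\kappa_rt_r)$ for $\kappa_r\ne0$. This is (d).

**(d) implies (a), (b) and the last assertion.** The generator of Definition 5 is unclipped. Indeed, in the coordinates $t_r$ its inverse Hessian on every face is diagonal, with entries $1/(2c_r)$ or $t_r/c_r$.

The minimisation in Definition 3 separates over these coordinates. Its solution is
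$$t_r(a_i)=t_r(p_i)+t_r(\pi)-t_r(\bar p)\qquad\text{or}\qquad t_r(a_i)=t_r(p_i)\frac{t_r(\pi)}{t_r(\bar p)}$$
for a quadratic or a Poisson coordinate, respectively. This is (1). It is anonymous, and it makes sense for every $\pi\in\Delta$. Substitution in each coordinate gives
$$L(\alpha(p,\bar w),w)=L(p,w)-n\,d(\bar p,\bar w)\qquad\text{for all }w\in\Delta^n.\tag{4}$$
In particular the procedure is safe.

Let $Y$ have any law with $\mathbb EY=q$. Applying (4) first with $w=Y$ and then with $w=q$ gives
$$\mathbb E\,S(p,Y)-\mathbb E\,S(q,Y)=L(p,q)-n\,d(\bar p,\bar q)=L(\alpha(p,\bar q),q)\ge0.$$

**(b) implies (c).** Fix such a procedure with $n\ge k$. Safety makes $S$ finite.

*Step 1: for any reports $p_0,p_1$, the difference $S(p_1,y)-S(p_0,y)$ is affine in $y$.* Let $\nu$ be a signed measure on label matrices that annihilates all affine functions. It suffices to show that $\nu$ annihilates this difference.

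Let $\mu_0,\mu_1$ be the product laws with means $p_0,p_1$. Put $\mu_s=(1-s)\mu_0+s\mu_1$, and let $p_s$ be its mean. These laws have full support, so there is $\varepsilon>0$ such that $\mu_s\pm\varepsilon\nu$ are laws with mean $p_s$ for all $s\in[0,1]$.

For $s<t$, put $G_{s,t}=S(p_t,\cdot)-S(p_s,\cdot)$. Strong truthfulness gives $\langle\mu_s\pm\varepsilon\nu,G_{s,t}\rangle\ge0\ge\langle\mu_t,G_{s,t}\rangle$. Hence
$$\varepsilon|\langle\nu,G_{s,t}\rangle|\le(t-s)\langle\mu_0-\mu_1,G_{s,t}\rangle.$$
Summing over $M$ equal subintervals gives $\varepsilon|\langle\nu,G_{0,1}\rangle|\le M^{-1}\langle\mu_0-\mu_1,G_{0,1}\rangle$. Now let $M\to\infty$.

*Step 2: the procedure acts as a projection.* Fix a report $p_0$ with equal rows, and let $p$ be any report. By Step 1,
$$S(p,y)-S(p_0,y)=A(\bar y)-\langle u,y\rangle$$
for some $u\in U$ and some affine function $A$, both depending on $p$.

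Let $z\in\Delta_n\cap\Delta^\circ$ and $\bar y=z$. By anonymity all rows of $\alpha(p_0,z)$ equal $z$, so $S(p_0,y)=\Phi(y)+\Psi_z(0)$.

Put $a=\alpha(p,z)$. Every $\ell(a_i,j)$ is finite, because some $y$ with $\bar y=z$ has $y_i=e_j$. At a relative interior point of $\Omega$, the differences $\ell(\cdot,j)-\ell(\cdot,l)$ determine $\nabla\phi$. By continuity of $\ell$, the gradients at such points approaching $a_i$ converge to a subgradient $s_i\in T$ at $a_i$, and
$$S(p,y)=\Phi(y)-\Phi(a)-\langle s,y-a\rangle.$$
Comparing the two expressions for $S(p,y)$ shows that $\langle s-u,y\rangle$ is the same for all $y$ with $\bar y=z$. Exchanging the labels of two instances then shows that $s_i-u_i$ does not depend on $i$.

Thus every $b\in\Omega^n$ with $\bar b=z$ satisfies $\Phi(b)\ge\Phi(a)+\langle u,b-a\rangle$. So $a=a^z(u)$ and $S(p,y)=\Phi(y)-\langle u,y\rangle+\Psi_z(u)$. Consequently
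$$\Psi_z(u)-\Psi_z(0)=A(z)\qquad\text{for all }z\in\Delta_n\cap\Delta^\circ.\tag{5}$$

*Step 3: every small $u$ occurs in (5).* Fix $z\in\Delta_n\cap\Delta^\circ$ and let $\bar p=z$. Transportation polytopes with integer margins have integer vertices, so $p$ is a convex combination of label matrices with $\bar y=z$. Averaging the safety inequality over them gives
$$\Phi(p)-\Phi(a)-\langle s,p-a\rangle\le0.$$
Strict convexity forces $a=p$. Hence $s_i=\nabla\phi(p_i)$, and the $u$ of Step 2 is $u(p)$. By (3), any small $u\in U$ arises in this way from $p=a^z(u)$.

*Step 4: conclusion.* Take $u=(tv,-tv,0,\dots,0)$ with $v\in T$. By Lemma 5, the left side of (5) is $t^2\langle v,H(z)v\rangle+o(t^2)$. So $H$ agrees with an affine function on the finite set $\Delta_n\cap\Delta^\circ$.

For $x,x'\in\Delta^\circ$, choose grid points $z_n\to x$ and $z_n'\to(x+x')/2$ along the infinitely many available $n$. For large $n$,
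$$H(z_n)+H(2z'_n-z_n)=2H(z'_n).$$
Since $H$ is continuous on $\Delta^\circ$, it preserves midpoints there and is affine. ∎

**Proof of Corollary 2.** Brier score is Gaussian–Poisson. Conversely, for a Gaussian–Poisson loss the determinant of $H$ on $T$ is a constant times the product of the Poisson coordinates. Normalise these coordinates to equal $1$ at the centre of $\Delta$.

If the loss is permutation invariant, so is this determinant. By unique factorisation, permutations of the classes permute the Poisson coordinates. Their sum is then an invariant affine function, hence constant. Their linear parts are independent, so there are no Poisson coordinates. The Hessian is therefore constant and permutation invariant, which makes it a multiple of the identity on $T$. ∎

## S4 Proof of Theorem 3

Here $\Omega=\Delta$, so $H$ vanishes at the vertices. It may be discontinuous at the boundary, which the next lemma handles.

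**Lemma 9.** *Let $P=B_nH$ and $c>0$. If $H\preceq cP$ on $\Delta^\circ$, then $H\preceq cP$ on $\Delta$. If $H=cP$ on $\Delta^\circ$, then $H=cP$ on $\Delta$.*

*Proof.* Both sides vanish at the vertices. Let $z$ be any other boundary point, and let $\Pi$ be the orthogonal projection onto $T_z$. Let $P_0(x)$ be the part of the sum defining $P(x)$ that comes from grid points in $F(z)$. Then $P_0\preceq P$. For $x\in\Delta$ near $z$, both $P_0(x)$ and $\Pi P(x)\Pi$ have range exactly $T_z$, and on $F(z)$ both equal $P(x)$.

Fix $v\in T_z$. For $x\in\Delta^\circ$,
$$\partial_v^2\phi(x)=\sup_{w\in T}\big(2\langle v,w\rangle-\langle w,H(x)w\rangle\big).$$
Write $+$ for the pseudo-inverse. If $H\preceq cP$, restricting $w$ to $T_z$ gives
$$\partial_v^2\phi(x)\ge\langle v,(c\Pi P(x)\Pi)^+v\rangle.$$
If $H=cP$, then $H\succeq cP_0$, which also gives
$$\partial_v^2\phi(x)\le\langle v,(cP_0(x))^+v\rangle.$$
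Both bounds are continuous near $z$ and equal $\langle v,(cP(z))^+v\rangle$ at $z$. Insert them in
$$\phi(x+tv)-2\phi(x)+\phi(x-tv)=\int_{-t}^t(t-|s|)\,\partial_v^2\phi(x+sv)\,ds.$$
Let $x\to z$, divide by $t^2$, and let $t\to0$. We obtain $H(z)^+\succeq(cP(z))^+$ on $T_z$, with equality in the second case. Inverting on $T_z$ finishes the proof. ∎

**Part 1.** By Lemma 6 it remains to show that the local minimiser is global. It suffices to show that $u^m\to0$ whenever $q^m\to\mathbf x$ and $u^m$ are contrasts with $R_{q^m}(u^m)\le R_{q^m}(0)$.

Losses are non-negative, and $\mathbb P_{q^m}(y)/\mathbb P_{\mathbf x}(y)\to1$ for every $y$. So $\limsup_mR_{\mathbf x}(u^m)\le R_{\mathbf x}(0)<\infty$. Under $\mathbf x$ and given $\bar Y=z$, each label has distribution $z$. Hence
$$R_{\mathbf x}(u)-R_{\mathbf x}(0)=\sum_z\mathbb P_{\mathbf x}(\bar Y=z)\sum_i\sum_{j:z_j>0}z_j\big(\ell(a_i^z(u),j)-\ell(z,j)\big).$$
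Strict properness, continuity and compactness of $\Delta$ imply $a_i^z(u^m)\to z$ for all $i$ and $z$.

Take a grid point $z$ in the interior of the edge from $e_j$ to $e_l$. For large $m$, condition (3) applies to $a^z(u^m)$ and gives $\langle u_i^m-u_{i'}^m,e_j-e_l\rangle\to0$. This holds for all $i,i',j,l$, so $u^m\to0$.

**Part 2.** Suppose $\rho_n\le c<\infty$ on $\Delta^\circ$. Then $H\preceq cB_nH$ there, and by Lemma 9 also on $\Delta$.

Put $v=e_1-e_2$, $f(t)=\phi(e_2+tv)$ and $h(t)=\langle v,H(e_2+tv)v\rangle$. Then $h(0)=h(1)=0$, and $h=4/f''>0$ on $(0,1)$. Let $M$ be the maximum of $h(t)/(t(1-t))$ over $t=1/n,\dots,(n-1)/n$. The operator $B_n$ multiplies $t(1-t)$ by $1-1/n$, so
$$h(t)\le cB_nh(t)\le c\Big(1-\frac1n\Big)M\,t(1-t)\qquad(0\le t\le1).\tag{6}$$
Evaluating at a grid point that attains $M$ gives $c\ge n/(n-1)$.

The function $t\mapsto\ell(e_2+tv,2)$ has derivative $tf''(t)$. By (6), this is at least a positive constant times $1/(1-t)$. So a finite $c$ is possible only for an unbounded loss. Finally, a truthful BGA would have $\rho_n\equiv1$ by Lemma 6.

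**Part 3.** For log-loss,
$$H(x)=\sum_{j<l}x_jx_l(e_j-e_l)(e_j-e_l)^\top$$
on all of $\Delta$. Hence $B_nH=(1-1/n)H$, and $K_n$ is $n/(n-1)$ times the identity.

Conversely, suppose $K_n\equiv cI$. By Lemma 9, $H=cB_nH$ on $\Delta$. Part 2 gives $c\ge n/(n-1)$. The same argument with the minimum in place of the maximum $M$ gives the reverse inequality. So $c=1/\gamma_2$, and $H$ is quadratic by Lemma 7.

Write $H$ as a homogeneous quadratic in $x_1,\dots,x_k$. It vanishes at the vertices, and its range on each open edge is the direction of that edge. Therefore
$$H(x)=\sum_{j<l}c_{jl}\,x_jx_l(e_j-e_l)(e_j-e_l)^\top,\qquad c_{jl}=c_{lj}>0.$$
For distinct $j,l,r$, differentiating $H_{jl}=-c_{jl}x_jx_l$ gives
$$\langle e_j,(\partial_{He_r}H)e_l\rangle=c_{jl}(c_{jr}+c_{lr})\,x_jx_lx_r.$$
By Lemma 8 this is symmetric in $l$ and $r$, so $c_{jl}=c_{jr}$. All the coefficients are thus equal (for $k=2$ there is only one). So $H$ is a positive multiple of the inverse Hessian of log-loss, and the loss is a positive multiple of log-loss. ∎

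## S5 Proof of Theorem 4

Suppose $\alpha$ is bounded, safe and truthful.

*Step 1: extension to the boundary.* For each $p\in\Delta^n$ that has a zero entry, choose reports $p^m\to p$ such that $\alpha(p^m,z)$ converges for every $z\in\Delta_n$. This is possible by compactness. Define $\alpha(p,z)$ as the limit. For a report $p$, use the constant sequence.

By continuity of the loss, $S(p^m,y)\to S(p,y)$ in $[0,\infty]$, and the extension is bounded and safe. For $p,q\in\Delta^n$ and fixed $m'$, the function $S(p^{m'},\cdot)$ is finite. So
$$\mathbb E_qS(q,Y)\le\liminf_m\mathbb E_{q^m}S(q^m,Y)\le\lim_m\mathbb E_{q^m}S(p^{m'},Y)=\mathbb E_qS(p^{m'},Y).$$
Letting $m'\to\infty$ shows that the extension is truthful on all of $\Delta^n$.

From now on identify $t\in[0,1]$ with $te_1+(1-t)e_2$. Write $\ell_1(t)$ and $\ell_0(t)$ for the losses on the labels $1$ and $0$. Then $\ell_0(0)=\ell_1(1)=0$, and $\ell_0$ is strictly increasing. If all labels are $0$, boundedness forces all adjusted predictions to be $0$, so the adjusted loss vanishes.

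*Step 2: some reports are left unchanged.* Put $r_t=(t,1-t,0,\dots,0)$ for $t\in[0,1]$. Average the safety inequality for $r_t$ over the label vectors $(1,0,0,\dots,0)$ and $(0,1,0,\dots,0)$, with weights $t$ and $1-t$. These label vectors average to $r_t$, so strict properness gives $\alpha(r_t,1/n)=r_t$.

*Step 3: the loss must be unbounded.* Let $q=(\frac12,0,\dots,0)$. Under $q$, the report $r_1$ has adjusted loss zero almost surely. By truthfulness so does the report $q$, and hence $\alpha(q,1/n)=r_1$. Safety at the label vector $(0,1,0,\dots,0)$ now requires
$$\ell_0(1)+\ell_1(0)\le\ell_0(\tfrac12)+\ell_1(0).$$
This forces $\ell_1(0)=\infty$. Exchanging the roles of the two classes gives $\ell_0(1)=\infty$.

*Step 4: the loss $\ell_0$ must be bounded.* For $s\in(0,1)$, put
$$A(s)=\ell_1(s)+\ell_0(1-s),\qquad B(s)=\ell_0(s)+\ell_1(1-s).$$
Define $C(s)$, which is finite by safety, through
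$$S\big(r_s,(1,1,0,\dots,0)\big)=A(s)+B(s)+C(s).$$

Let the true probabilities be $r_t$ with $t\in(0,1)$. The first two labels equal $(1,0)$, $(0,1)$ and $(1,1)$ with probabilities $t^2$, $(1-t)^2$ and $t(1-t)$. The remaining case has zero loss. By Step 2, reporting $r_s$ has expected adjusted loss
$$tA(s)+(1-t)B(s)+t(1-t)C(s).$$
This is minimised at $s=t$, so
$$t(1-t)\big(C(t)-C(s)\big)\le d(s,t)+d(1-s,1-t).$$
On compact subintervals of $(0,1)$ the right side is $O((s-t)^2)$. Exchanging $s$ and $t$ gives $|C(t)-C(s)|=O((s-t)^2)$, so $C$ is constant.

Safety at $(1,1,0,\dots,0)$ says that $A(s)+B(s)+C\le\ell_1(s)+\ell_1(1-s)$. Equivalently,
$$\ell_0(s)+\ell_0(1-s)\le-C\qquad\text{for all }s\in(0,1).$$
Letting $s\to1$ contradicts Step 3. ∎
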